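# Rapid Mixing of a Twisted Wang-Swendsen-Kotecký Algorithm for Four-Colorings of Planar Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The Wang-Swendsen-Kotecký (WSK) algorithm for sampling colorings is torpidly mixing on some planar graphs and on some bipartite graphs. We modify it by allowing a flip to take place while the edge constraints are twisted along a seam between two random faces. With four colors, the modified chain mixes in $O(n^4)$ steps on every connected $n$-vertex graph that is both planar and bipartite, whatever its degrees. We also bound its relaxation time by a polynomial for the four-state Potts antiferromagnet at every temperature, on connected bipartite graphs of bounded orientable genus. As a consequence, the four-colorings of a planar bipartite graph can be approximately counted with $O(n^6\epsilon^{-2})$ operations; the previous exponent was 13. The mixing time of the unmodified algorithm on these graphs is not settled here.

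*Keywords:* Markov chain Monte Carlo, coloring, Kempe chain, planar graph, rapid mixing

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m\ge1$ edges and maximum degree $\Delta$. We wish to generate a uniformly random proper $k$-coloring of $G$. The Glauber dynamics, which recolors one vertex at a time, has recently been shown to mix rapidly when $k\ge\Delta+2$ [15]. For fixed $k$ and unbounded degree it fails even on a star. The Wang-Swendsen-Kotecký (WSK) algorithm [13] overcomes that example by exchanging two colors on a whole two-colored component, or *Kempe chain*.

Łuczak and Vigoda [8] asked whether planarity or bipartiteness can replace a degree bound for the WSK algorithm, and showed that neither property suffices alone. It is now known that the obstacle is computational. Approximately counting $k$-colorings is NP-hard on planar graphs for $k\ge4$ [6], and on bipartite graphs for $k\ge3$ [14]. On the positive side, Wang, Yoshida and Zhang [12] proved rapid mixing of the WSK algorithm on chordal and outerplanar graphs.

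This leaves the graphs that have both properties. For $k=4$, Platnick and Randall [10] recently gave a fully polynomial randomized approximation scheme (fpras) on planar bipartite graphs, together with a sampler. They reduce the problem to the algorithm of Chen and Liu [2] for common bases of two matroids. Their scheme uses $O(n^{13}\epsilon^{-2}\log^2(2n/\epsilon))$ operations and does not run a Markov chain on colorings. We show that Kempe flips do the job once one further operation is allowed.

We describe the chain at an arbitrary temperature. Given numbers $p_e\in(0,1]$, the four-state Potts antiferromagnet is the distribution

$$\pi(\sigma)\ \propto \prod_{uv\in E:\ \sigma(u)=\sigma(v)}(1-p_{uv})$$

on assignments $\sigma$ of four colors to $V$. When every $p_e$ equals 1, it is uniform on the proper colorings.

Identify the colors with $\mathbb F_2^2$, and *label* each edge with the sum of the colors of its ends. For $K\subseteq V$, let $\delta K$ be the cut formed by the edges with exactly one end in $K$. A Kempe flip takes a component $K$ of the edges with some label $a\neq0$ and adds $a$ to the labels on $\delta K$. This makes sense even for a labelling that does not come from a coloring.

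Let $G$ be connected, bipartite, and cellularly embedded in the orientable surface of genus $g$. We regard edge sets as vectors over $\mathbb F_2$ and write $\mathcal C$ for the space of cuts. A *twist* is a coset of $\mathcal C$. Its *ends* are the faces whose boundary walks meet its members an odd number of times.

A *corner* is an angle between consecutive edges at a vertex. There are $2m$ corners, and each belongs to one vertex and one face. For corners $r,c$, let $\mathcal T(r,c)$ be the set of twists whose ends are the faces of $r$ and $c$, or which have no ends if these faces coincide. Euler's formula gives $|\mathcal T(r,c)|=4^g$. In the plane the unique such twist is represented by any dual path between the two faces.

One step of the *twisted WSK algorithm* acts on the labels of $\sigma$ as follows.

- Declare each edge $e$ with a non-zero label a *bond*, independently with probability $p_e$. Choose distinct non-zero colors $a,b$, and corners $r,c$, uniformly at random. With probability $1/2$ put $\alpha=\mathcal C$. Otherwise choose $\alpha$ uniformly from $\mathcal T(r,c)$.
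- *Twist.* Choose uniformly a set $X\in\alpha$ that contains no bond labelled $b$, and add $b$ to the labels on $X$. If there is no such set, skip to the last item.
- *Flip.* Let $K$ be the component of the vertex of $c$ in the graph of bonds labelled $a$. With probability $1/2$, add $a$ to the labels on $\delta K$.
- *Untwist.* Perform the twist operation again, with the same $\alpha$ and a fresh choice of $X$.
- Output a uniformly random one of the four color assignments that have the resulting labels.

We shall see that untwisting is always possible. A step takes $O(m)$ operations in the plane. When $\alpha=\mathcal C$ it consists of ordinary WSK flips.

Our main result concerns proper colorings in the plane.

**THEOREM 1.1**
*On every connected planar bipartite graph, with any plane embedding, the twisted WSK algorithm for proper four-colorings has uniform stationary distribution and mixing time $O(n^4)$.*

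By [6, 14], no efficient sampler can dispense with planarity or with bipartiteness unless $\mathrm{NP}=\mathrm{RP}$. We can, however, raise the temperature and change the surface. The next theorem covers in particular all connected bipartite lattices on the torus.

**THEOREM 1.2**
*Let $G$ be a connected bipartite graph cellularly embedded in the orientable surface of genus $g$, and let $p_e\in(0,1]$ be arbitrary. The twisted WSK algorithm with four colors is reversible for $\pi$, has non-negative eigenvalues, and has relaxation time at most $10^5\cdot16^g m^3$.*

Finally, we obtain a faster counting algorithm.

**THEOREM 1.3**
*For $0<\epsilon<1$, the number of proper four-colorings of a planar bipartite graph can be estimated within relative error $\epsilon$, with probability at least $3/4$, using $O(n^6\epsilon^{-2})$ arithmetic operations.*

The proof draws on several earlier ideas.

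- The link between four-colorings and the six-vertex model with weights $(2,1,1)$ is from [10].
- The resolution of arrow configurations into loops goes back to [3], and configurations with two defects are those of worm algorithms [11].
- Guo and Jerrum [5] used a worm process to analyze the Swendsen-Wang algorithm for the Ising model.
- We pass signed demands down a tree of conditionings and control them by partition functions with extra defects. As we understand it, this idea underlies the recent algorithms for common bases (see [2]), and we do not claim it.

The canonical paths of [1, 9] do not reach the weights $(2,1,1)$. Our version of the demand argument conditions on the loops instead of the arrows, and so needs neither log-concavity nor any reweighting of defects. We then pay for each move of a defect with a twisted Kempe flip.

## 2 Background

Let $P$ be a Markov chain on a finite set $\Omega$, reversible for a positive distribution $\pi$. Write $d_i(t)$ for the total variation distance between $P^t(i,\cdot)$ and $\pi$. The *mixing time* is the least $t$ such that $2d_i(t)\le1/e$ for all $i$. The Dirichlet form of $f:\Omega\to\mathbb R$ is

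$$\mathcal E(f)=\langle f,(I-P)f\rangle_\pi .$$

The *relaxation time* is the least $R$ such that $\operatorname{Var}_\pi f\le R\,\mathcal E(f)$ for every $f$. We use the following standard consequences of the spectral theorem (see [7, Chapter 12]).

**THEOREM 2.1**
*Suppose that $P$ has non-negative eigenvalues and relaxation time $R$. Then $2d_i(t)\le\pi(i)^{-1/2}e^{-t/R}$. Moreover, the average of $f$ over $t$ consecutive states of the stationary chain has variance at most $2R\operatorname{Var}_\pi(f)/t$.* □

We also need the Poincaré inequality for the cube. If $s$ is uniform on $\{0,1\}^d$, and $s^j$ is $s$ with coordinate $j$ changed, then

$$\operatorname{Var}f(s)\le\frac14\sum_{j=1}^d\mathbb E\,\big(f(s)-f(s^j)\big)^2. \tag{1}$$

## 3 Proofs

We work in the setting of Theorem 1.2 and first choose coordinates. Fix distinct non-zero colors $a,b$. Every labelling can be written uniquely as

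$$e\ \mapsto\ a+b+x(e)\,b+y(e)\,a$$

with edge sets $x,y\subseteq E$. The labels $a$, $b$ and $0$ occur on $x\setminus y$, $y\setminus x$ and $x\cap y$, respectively. The labelling comes from a color assignment exactly when $x+E$ and $y+E$ are cuts. Since $G$ is bipartite, $E$ is itself a cut, so the condition is that $x,y\in\mathcal C$.

For $H\subseteq E$ put

$$w(H)=\prod_{e\in H}p_e\prod_{e\notin H}(1-p_e).$$

We only consider sets $H$ with $w(H)>0$. For a twist $\alpha$, let

$$\Lambda_\alpha=\{(H,x,y):\ x\in\alpha,\ y\in\mathcal C,\ x\cap y\cap H=\emptyset\},\qquad Z=\sum_{\Lambda_{\mathcal C}}w(H).$$

If $\sigma$ has law $\pi$ and $H$ is its set of bonds, then $(H,x,y)$ has law $w(H)/Z$ on $\Lambda_{\mathcal C}$.

Let $N(Y)$ be the number of cuts disjoint from $Y\subseteq E$. If $(V,Y)$ has $j$ components, then $N(Y)=2^{j-1}$. By linear algebra,

$$\text{every twist has either }0\text{ or }N(Y)\text{ members disjoint from }Y. \tag{2}$$

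In these coordinates the three operations are simple.

- The twist replaces $x$ by a uniform member of $\alpha$ disjoint from $y\cap H$. If there is none, we call $(H,y)$ *blocked*.
- The flip adds $\delta K$ to $y$ with probability $1/2$, where $K$ is a component of $(V,x\cap H)$.
- The untwist replaces $x$ by a uniform cut disjoint from $y\cap H$. It is always possible, since $X=x$ is an admissible choice.

The last item of a step adds a uniform constant to all colors. Hence $Pf$ depends only on the labelling, and $Pf=0$ whenever $f$ averages to zero over each labelling. It therefore suffices to study functions $f(x,y)$ of the labelling.

Fix such a function. Let $h(H,y)$ be the mean of $f(x,y)$ over the cuts $x$ disjoint from $y\cap H$. Define

$$S=\sum_{\Lambda_{\mathcal C}}w(H)\big(f(x,y)-h(H,y)\big)^2,$$

$$T(\alpha,v)=\sum_{\Lambda_\alpha}w(H)\big(h(H,y)-h(H,y+\delta K)\big)^2,$$

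where $K$ is the component of $v$ in $(V,x\cap H)$. Writing $v(c)$ for the vertex of a corner $c$, put

$$T=\sum_{r,c}\ \sum_{\alpha\in\mathcal T(r,c)}T(\alpha,v(c)).$$

**LEMMA 3.1**
*The chain is reversible for $\pi$ and has non-negative eigenvalues. Furthermore,*

$$S\le12\,Z\,\mathcal E(f),\qquad T\le192\cdot4^gm^2\,Z\,\mathcal E(f).$$

*Proof:* Let $P'$ be the step with $a,b,\alpha$ and $v=v(c)$ prescribed. Take a second function $f'$, with means $h'$. By (2),

$$Z\langle f,P'f'\rangle_\pi=\sum_{\substack{\Lambda_{\mathcal C}\\ \text{blocked}}}w(H)ff'+\sum_{\Lambda_\alpha}w(H)\,h(H,y)\,\frac{h'(H,y)+h'(H,y+\delta K)}2 .$$

For fixed $H$ and $x$, adding $\delta K$ is an involution on the admissible sets $y$. So this form is symmetric and positive semidefinite. The Dirichlet form of $P'$, multiplied by $Z$, equals

$$\sum_{\substack{\Lambda_{\mathcal C}\\ \text{not blocked}}}w(H)(f-h)^2+\tfrac14T(\alpha,v).$$

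The chain is a mixture of such steps, and our pair $(a,b)$ has probability $1/6$. With probability $1/2$ the algorithm puts $\alpha=\mathcal C$, and then nothing is blocked. This gives the bound on $S$. Otherwise it chooses uniformly among $4m^24^g$ triples $(r,c,\alpha)$, which gives the bound on $T$. □

We next average out $y$. For an arbitrary set $x\subseteq E$, let $\Phi(H,x)$ be the mean of $h(H,y)$ over the cuts $y$ disjoint from $x\cap H$.

We also need a version of $\Phi$ that ignores a given edge $e$. Put $H^e=H\cup\{e\}$ if $p_e\ge1/2$, and $H^e=H\setminus\{e\}$ otherwise. Thus $w(H^e)\ge w(H)$. Define

$$\Phi_e(H,x)=\Phi(H^e,x\setminus\{e\}).$$

**LEMMA 3.2**
*For every twist $\alpha$, every edge $e$, and either end $v$ of $e$,*

$$\sum_H\sum_{x\in\alpha}w(H)N(x\cap H)\big(\Phi(H,x)-\Phi_e(H,x)\big)^2\le\tfrac12T(\alpha+e,v)+4S .$$

*Proof:* Write $x'=x\setminus\{e\}$. We first replace $x$ by $x'$, and then $H$ by $H^e$.

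The first change affects $\Phi$ only if $e$ is a bridge of $x\cap H$, and in that case $x'\in\alpha+e$. Let $K$ be the component of $v$ in $(V,x'\cap H)$, and let $\mathcal Y$ be the set of cuts disjoint from $x\cap H$. The cuts disjoint from $x'\cap H$ form the disjoint union of $\mathcal Y$ and $\mathcal Y+\delta K$. By the Cauchy-Schwarz inequality,

$$N(x\cap H)\big(\Phi(H,x)-\Phi(H,x')\big)^2\le\frac14\sum_{y\in\mathcal Y}\big(h(H,y)-h(H,y+\delta K)\big)^2 .$$

The weighted sum of these terms is at most $T(\alpha+e,v)/4$.

For the second change assume $H\ne H^e$, and put $H^+=H\cup\{e\}$ and $H^-=H\setminus\{e\}$. We have $x'\cap H=x'\cap H^e$ and $N(x\cap H)\le N(x'\cap H)$. Therefore

$$N(x\cap H)\big(\Phi(H,x')-\Phi(H^e,x')\big)^2\le\sum_{\substack{y\in\mathcal C\\ x'\cap y\cap H^+=\emptyset}}\big(h(H^+,y)-h(H^-,y)\big)^2 .$$

Since $x'$ lies in $\alpha$ or in $\alpha+e$, statement (2) shows that a given pair $(H,y)$ occurs here for at most $2N(y\cap H^+)$ sets $x$. By the definition of $h(H^+,y)$,

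$$N(y\cap H^+)\big(h(H^+,y)-h(H^-,y)\big)^2\le\sum_{\substack{z\in\mathcal C\\ z\cap y\cap H^+=\emptyset}}\big(f(z,y)-h(H^-,y)\big)^2 .$$

Each triple $(H^-,z,y)$ in the last sum belongs to $\Lambda_{\mathcal C}$. Also $w(H)\le w(H^-)$, and $H^-$ determines $H$ because $H\neq H^e$. So the second change contributes at most $2S$. The lemma follows from $(s+t)^2\le2s^2+2t^2$. □

We now pass to the medial graph. It has a *junction* for each edge of $G$. It has a *link* for each corner, joining the junctions of the two edges that bound the corner. Cut every link at its midpoint, so that four half-links meet at each junction.

Give the links a reference direction: clockwise around the vertices on one side of the bipartition, and anticlockwise around the others. At an edge $e=uv$, one corner of $u$ and one corner of $v$ enter the junction, on the same side of $e$. One corner of $u$ and one of $v$ leave it on the other side.

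Each junction has a *state*, which pairs its four half-links into two *passages*.

| State of $e=uv$ | Weight | Pairing |
|---|---|---|
| no bond | $1-p_e$ | each entering corner with the leaving corner at the same vertex |
| straight bond | $p_e/2$ | the same |
| crossed bond | $p_e/2$ | each entering corner with the leaving corner at the other vertex |

States of weight zero are discarded. An assignment $\xi$ of states to all junctions has the product weight $\mu(\xi)$. It joins the links into $\kappa(\xi)$ closed *loops*.

A *configuration* $\omega$ consists of such an assignment and an arrow on every half-link. Its weight is $\mu(\omega)=\mu(\xi)$. A link or passage is *ordinary* if its two arrows run through it in one direction. It is a *source* if both point away from its middle, and a *sink* if both point toward its middle. Whenever we specify sources and sinks, all other links and passages are understood to be ordinary.

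A loop without sources or sinks has two orientations. Any other loop has one orientation if its sources and sinks alternate, and none if they do not.

Let $\Omega^\circ$ be the set of configurations without sources or sinks. For links $r\ne c$, let $\Omega(r,c)$ be the set with source $r$ and sink $c$. Put $\Omega(r,r)=\Omega^\circ$.

Give a half-link the bit 1 if its arrow agrees with the reference direction, and the bit 0 otherwise. A configuration in $\Omega(r,c)$ determines its set $H$ of bonds, and the set $x$ of edges whose two entering bits differ. Ordinary passages preserve bits, so the leaving bits define the same set $x$. In this way $\Phi$ and $\Phi_e$ become functions of the configuration.

**LEMMA 3.3**
*For a configuration in $\Omega(r,c)$, the set $x$ belongs to a twist in $\mathcal T(r,c)$. The configurations in $\Omega(r,c)$ with given $(H,x)$ have total weight at most*

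$$2^{2-n}\,w(H)\,N(x\cap H).$$

*If $x$ is a cut, those in $\Omega^\circ$ have total weight at least $4^{-g}$ times this quantity.*

*Proof:* Follow the corners around a face. The bit changes exactly at the edges of $x$, at the source and at the sink. The number of changes is even, which proves the first statement.

Let $\eta\subseteq x\cap H$ be the set of crossed bonds in $x$. Around a vertex, the bit changes exactly at the edges of $\eta$, at the source and at the sink. Hence the parities of all degrees of $\eta$ are prescribed. If $(V,x\cap H)$ has $j$ components, this leaves at most $2^{|x\cap H|-n+j}$ choices of $\eta$.

Since $G$ is connected, $x$, $\eta$ and one bit determine all the bits. The set $\eta$ fixes the states of the bonds in $x$, while each bond outside $x$ may be straight or crossed. The states therefore contribute $w(H)2^{-|x\cap H|}$. Multiplying these factors gives the upper bound $2^{1-n+j}w(H)$, as claimed.

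Now let $x$ be the cut defined by $t:V\to\mathbb F_2$. The sums of face boundaries have codimension $2g$ in the cycle space of $G$. So at least a fraction $4^{-g}$ of the even subgraphs $\eta\subseteq x\cap H$ are such sums. For each of them choose a function $s$ from the faces to $\mathbb F_2$ that changes exactly across $\eta$.

Give the corner with vertex $v$ and face $F$ the bit $t(v)+s(F)$. These bits and their complements both realize $x$ and $\eta$, without sources or sinks. This proves the lower bound. □

The main step is an inequality for configurations. For a link $r$ define

$$D(r)=\sum_c\ \sum_{e}\ \sum_{\omega\in\Omega(r,c)}\mu(\omega)\big(\Phi(\omega)-\Phi_e(\omega)\big)^2 .$$

Here $c$ runs over all links, including $r$, and $e$ runs over the junctions at the two ends of $c$, with multiplicity.

**LEMMA 3.4**
*Let $\bar\Phi$ be the $\mu$-weighted mean of $\Phi$ on $\Omega^\circ$. Then*

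$$\sum_{\omega\in\Omega^\circ}\mu(\omega)\big(\Phi(\omega)-\bar\Phi\big)^2\le38\,m\sum_rD(r).$$

*Proof:* The function $\Phi_e$ depends only on the states and half-links at junctions other than $e$. In particular, it remains defined when a passage of $e$ is a sink. It is also unchanged when all arrows are reversed. We write $e(q)$ for the junction of a passage $q$.

Given $\xi$ and a link $r$, let $L$ be the loop through $r$. Traverse it in a chosen direction, listing its links and passages as

$$r=c_0,\ q_1,\ c_1,\ q_2,\ \ldots,\ q_\ell,\ c_\ell=r,\qquad \ell\le2m. \tag{3}$$

The sum in the lemma splits into the variation for fixed $\xi$ and the variation of the conditional mean given $\xi$. We treat the former in Step 1 and the latter in Steps 2–5.

*Step 1: reversing a loop.* Fix $\xi$ and choose one link $r$ in each loop. Consider two configurations in $\Omega^\circ$ that differ by reversing $L$. Join them by $\omega_0,\ldots,\omega_\ell$, where $\omega_i\in\Omega(r,c_i)$ has $q_1,\ldots,q_i$ directed forward and the other passages of $L$ directed backward.

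The configurations $\omega_{i-1}$ and $\omega_i$ have the same value of $\Phi_{e(q_i)}$. So $\Phi(\omega_0)-\Phi(\omega_\ell)$ is a signed sum of $2\ell\le4m$ of the differences that appear in $D(r)$. No term of $D(r)$ is used for two different pairs of configurations. By (1) and Cauchy-Schwarz, the variation for fixed $\xi$, summed over $\xi$, is at most

$$2m\sum_rD(r). \tag{4}$$

*Step 2: the effect of one state.* Order the junctions as $e_1,\ldots,e_m$. A *node* $\nu$ is an assignment of states to an initial segment of this list. Let $Z_\nu$ be the weight of the configurations in $\Omega^\circ$ that extend $\nu$, and let $\mathbb E_\nu$ denote the weighted mean over them. Write $\nu^-$ for $\nu$ with its last state removed.

By orthogonality of martingale increments, the variation still to be bounded is

$$\sum_{j=1}^m\ \sum_{|\nu|=j}Z_\nu\big(\mathbb E_\nu\Phi-\mathbb E_{\nu^-}\Phi\big)^2. \tag{5}$$

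This sum can only increase if $\mathbb E_{\nu^-}\Phi$ is replaced by another number that depends only on $\nu^-$.

Fix $j$ and put $e=e_j$. Choose a half-link $d$ at $e$, and let $r$ be its link. Fix a node $\nu$ of length $j$. Let $q$ be the passage of $e$ that contains $d$, and $q'$ the other passage of $e$.

Let $A$ be the weight of the configurations extending $\nu$ with source $r$ and sink $q$. Let $B$ be the corresponding weight with sink $q'$. Denote the means of $\Phi_e$ over these two families by $M_A$ and $M_B$, where $M_B$ is arbitrary if $B=0$.

The passage $q$ always lies on the loop through $r$, so

$$B\le A=\sum_{\xi\supseteq\nu}\mu(\xi)2^{\kappa(\xi)-1}=Z_\nu/2 .$$

Reverse the arrow on $d$ in both families. This does not change $\Phi_e$. The first family becomes the set of configurations in $\Omega^\circ$ that extend $\nu$ and have $d$ pointing out of $e$. By symmetry under reversal of all arrows, $M_A=\mathbb E_\nu\Phi_e$.

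The two families together become the set of all configurations extending $\nu$ such that:

- all links, and all passages away from $e$, are ordinary;
- exactly two arrows point out of $e$, and one of them is on $d$.

These conditions do not involve the state of $e$, whose weight is a common factor. Hence

$$\theta=\frac{AM_A+BM_B}{A+B}$$

depends only on $\nu^-$. Putting $J=B(M_B-M_A)$, we obtain

$$Z_\nu\big(\mathbb E_\nu\Phi_e-\theta\big)^2=\frac{2AJ^2}{(A+B)^2}\le\frac{2J^2}A. \tag{6}$$

*Step 3: passing the demand down the tree.* Let $\rho$ be a node extending $\nu$, and let $p,p'$ be passages of junctions whose states $\rho$ has fixed. Among the configurations extending $\rho$, define:

- $z_\rho(p)$, the weight of those with source $r$ and sink $p$;
- $\phi_\rho(p)$, the weighted sum of $\Phi_{e(p)}$ over the same configurations;
- $z^t_\rho(p,p')$, for a link $t\ne r$, the weight of those with sources $r,t$ and sinks $p,p'$. This is zero if $p=p'$.

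We shall choose real coefficients $u_\rho(p)$ that are *balanced*, in the sense that

$$\sum_pu_\rho(p)z_\rho(p)=0 .$$

Given such coefficients, put

$$J_\rho=\sum_pu_\rho(p)\phi_\rho(p),\qquad Q^t_\rho=-\sum_{p,p'}u_\rho(p)u_\rho(p')\,z^t_\rho(p,p'),$$

where the last sum is over ordered pairs.

At $\nu$, take $u_\nu(q)=-B/A$ and $u_\nu(q')=1$, and let all other coefficients be zero. These are balanced. For a given $\xi$ there are at most $2^{\kappa(\xi)-1}$ configurations with sources $r,t$ and sinks $q,q'$, so $z^t_\nu(q,q')\le A$. Thus

$$J_\nu=J,\qquad Q^t_\nu\le2A. \tag{7}$$

Suppose that balanced coefficients have been chosen at $\rho$, and let $e'$ be the next junction. Its states $i$ have weights $\mu_i$ and passages $p_i,p_i'$. They define the children $\rho i$ of $\rho$.

The following local fact is the key. If exactly three arrows point into $e'$, then under *every* pairing one passage is a sink and the other is ordinary. No other arrow pattern has this property under any pairing. Consequently the three quantities

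$$\frac{z_{\rho i}(p_i)+z_{\rho i}(p_i')}{\mu_i},\qquad \frac{\phi_{\rho i}(p_i)+\phi_{\rho i}(p_i')}{\mu_i},\qquad \frac{z^t_{\rho i}(p,p_i)+z^t_{\rho i}(p,p_i')}{\mu_i} \tag{8}$$

do not depend on $i$. In the third, $p$ is any passage already fixed by $\rho$. For the second we use that $\Phi_{e'}$ ignores the state of $e'$.

Call the first quantity $z^*$, and put

$$\beta_i=\sum_pu_\rho(p)z_{\rho i}(p).$$

Balance at $\rho$ gives $\sum_i\beta_i=0$. At the child $\rho i$ we keep the old coefficients and give both new passages the coefficient

$$\lambda_i=-\frac{\beta_i}{\mu_iz^*}.$$

Then every child is balanced, and $\sum_i\mu_i\lambda_i=0$.

If $z^*=0$ we take $\lambda_i=0$, and must check that every $\beta_i$ vanishes. In this case the loop $L$ through $r$ avoids $e'$ in all extensions of $\rho$. Choose an extension in which $L$ is longest. At each junction not fixed by $\rho$, this loop uses both passages or neither. Otherwise a change of pairing, which is available since both bond states have positive weight, would merge it with another loop.

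Thus the links of this $L$, with the unfixed junctions on it, form a subsystem that is separate from $e'$ in every extension of $\rho$. The weights factor over this subsystem and its complement. Hence $z_{\rho i}(p)$ is a multiple of $z_\rho(p)$ by a factor independent of $p$, and $\beta_i=0$.

Now sum over the children. Terms involving only old coefficients add up to their values at $\rho$. Terms linear in $\lambda_i$ cancel, by (8) and $\sum_i\mu_i\lambda_i=0$. Therefore

$$\sum_iJ_{\rho i}=J_\rho,\qquad \sum_iQ^t_{\rho i}=Q^t_\rho-2\sum_i\lambda_i^2\,z^t_{\rho i}(p_i,p_i')\le Q^t_\rho .$$

We continue until all states are fixed. With (7), this gives

$$\sum_{\xi\supseteq\nu}J_\xi=J,\qquad \sum_{\xi\supseteq\nu}Q^t_\xi\le2A\quad\text{for every }t\ne r. \tag{9}$$

*Step 4: the leaves.* Fix $\xi\supseteq\nu$, use the notation (3), and put

$$\gamma_\xi=\mu(\xi)2^{\kappa(\xi)-1},\qquad U_i=u_\xi(q_1)+\cdots+u_\xi(q_i).$$

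The weight $z_\xi(p)$ equals $\gamma_\xi$ for $p$ on $L$ and is zero otherwise. So balance says that $U_\ell=0$.

Suppose that $t$ is not on $L$. Then one sink must lie on $L$ and the other on the loop through $t$, and all such placements have equal weight. Hence $Q^t_\xi$ is a multiple of $U_\ell$ and vanishes.

Suppose that $t=c_i$ with $0<i<\ell$. Then one sink must lie among $q_1,\ldots,q_i$ and the other among $q_{i+1},\ldots,q_\ell$. Hence

$$Q^t_\xi=-2\gamma_\xi U_i(U_\ell-U_i)=2\gamma_\xi U_i^2 .$$

Summing (9) over the fewer than $2m$ links $t$, we get

$$\sum_{\xi\supseteq\nu}\gamma_\xi\sum_{0<i<\ell}U_i^2\le2mA. \tag{10}$$

*Step 5: conclusion.* Put $W_i=\phi_\xi(q_i)/\gamma_\xi$. Summation by parts gives

$$J_\xi=\gamma_\xi\sum_{0<i<\ell}U_i\,(W_i-W_{i+1}).$$

Moving a sink from a passage to an adjacent link changes only one half-link, at the junction of that passage. So $W_i$ and $W_{i+1}$ are the means of $\Phi_{e(q_i)}$ and $\Phi_{e(q_{i+1})}$ over one and the same family: the configurations in $\Omega(r,c_i)$ with states $\xi$.

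Let $D_\nu(r)$ be the part of $D(r)$ that comes from configurations extending $\nu$. Comparing both functions with $\Phi$, we obtain

$$\sum_{\xi\supseteq\nu}\gamma_\xi\sum_{0<i<\ell}(W_i-W_{i+1})^2\le2D_\nu(r).$$

By (9), (10) and Cauchy-Schwarz, $J^2\le4mA\,D_\nu(r)$. So (6) is at most $8mD_\nu(r)$. The terms with $c=r$ in $D_\nu(r)$ also give

$$Z_\nu\big(\mathbb E_\nu\Phi-\mathbb E_\nu\Phi_e\big)^2\le D_\nu(r).$$

It follows that the $j$th term of (5) is at most $(16m+2)D(r)\le18mD(r)$. Each link serves as $r$ for at most two junctions, so (5) is at most $36m\sum_rD(r)$. Adding (4) proves the lemma. □

**Proof of Theorem 1.2:** Reversibility and the sign of the eigenvalues are contained in Lemma 3.1. The upper bound of Lemma 3.3, followed by Lemma 3.2, gives

$$\sum_rD(r)\le2^{2-n}\sum_{r,c}\ \sum_e\ \sum_{\alpha\in\mathcal T(r,c)}\Big(\tfrac12T(\alpha+e,v(c))+4S\Big),$$

where $e$ runs over the two ends of $c$.

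Let $c'$ be the corner at $v(c)$ on the other side of $e$. Then $\alpha+e\in\mathcal T(r,c')$ and $v(c')=v(c)$. Each corner $c'$ arises twice in this way. Hence, by Lemma 3.1,

$$\sum_rD(r)\le2^{2-n}\big(T+32\cdot4^gm^2S\big)\le576\cdot2^{2-n}\,4^gm^2Z\,\mathcal E(f).$$

Lemma 3.4 and the lower bound of Lemma 3.3 now yield

$$\sum_{\Lambda_{\mathcal C}}w(H)\big(\Phi(H,x)-\bar\Phi\big)^2\le38\cdot576\cdot16^gm^3Z\,\mathcal E(f). \tag{11}$$

It remains to return from $\Phi$ to $f$. Given $H$ and $x$, a uniform admissible $y$ is the sum of the cuts $\delta K$ over a uniformly random set of components $K$ of $(V,x\cap H)$. So (1) gives

$$\sum_{\Lambda_{\mathcal C}}w(H)\big(h(H,y)-\Phi(H,x)\big)^2\le\frac14\sum_vT(\mathcal C,v)\le\frac T4. \tag{12}$$

The last inequality holds because $\mathcal C\in\mathcal T(c,c)$ for every corner $c$.

Write $f-\bar\Phi=(f-h)+(h-\Phi)+(\Phi-\bar\Phi)$. By Lemma 3.1, (11) and (12),

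$$\operatorname{Var}_\pi f\le3\,(12+48+21888)\,16^gm^3\,\mathcal E(f)\le10^5\cdot16^gm^3\,\mathcal E(f).\qquad\square$$

**Proof of Theorem 1.1:** Take $g=0$ and $p_e=1$ for all $e$. A planar bipartite graph has $m\le2n$, and every proper coloring has probability at least $4^{-n}$. The relaxation time is $O(n^3)$ by Theorem 1.2, so the mixing time is $O(n^4)$ by Theorem 2.1. □

**Proof of Theorem 1.3:** We first check that a step takes $O(n)$ operations. Find a dual path $X_0$ representing $\alpha$. The members of $\alpha$ that avoid a set $Y$ are the sets $X_0+\delta U$ for which $\delta U\cap Y=X_0\cap Y$. A search of $(V,Y)$ either finds such a set $U$ or shows that none exists. Complementing $U$ independently on each component of $(V,Y)$ then gives a uniform solution. The other parts of a step are also graph searches.

We may assume that $G$ is connected. Indeed, joining two components by a bridge preserves both hypotheses and multiplies the number of colorings by $3/4$.

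Let $G_0$ be a spanning tree, which has $4\cdot3^{n-1}$ colorings. Add the remaining edges one at a time, obtaining $G_0\subset\cdots\subset G_s=G$ with $s\le2n$. The ratio $\varrho_i$ of the numbers of colorings of $G_i$ and $G_{i-1}$ is the probability that the ends $u,v$ of the new edge get different colors in a random coloring of $G_{i-1}$.

The vertices $u$ and $v$ lie on opposite sides of the bipartition. If they have the same color, no Kempe chain contains both. For a fixed $a\ne0$, flipping the $a$-labelled component of $u$ is therefore an injection into the colorings in which they differ. Hence $\varrho_i\ge1/2$.

For each $i$, independently, run the chain on $G_{i-1}$ from a two-coloring. After $O(n^4)$ steps it is within total variation distance $1/(100n)$ of stationarity. Estimate $\varrho_i$ by the average over the next $Cn^4\epsilon^{-2}$ steps, where $C$ is a large constant.

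With a stationary start, this estimate is unbiased, and by Theorem 2.1 its relative variance is at most $\epsilon^2/(40n)$. The product of the estimates then has relative variance at most $e^{\epsilon^2/20}-1\le\epsilon^2/10$. By Chebyshev's inequality its relative error exceeds $\epsilon$ with probability at most $1/10$. The inexact starts add at most $1/50$ to this probability.

In all we use $O(n^5\epsilon^{-2})$ steps, and hence $O(n^6\epsilon^{-2})$ operations. □

*Remark.* Our argument does not prove rapid mixing for the WSK algorithm without twists. Lemma 3.2 charges the motion of a defect to the quantities $T(\alpha,v)$, and we do not know how to bound these by untwisted flips with only a polynomial loss. Such a bound would give rapid mixing of the original algorithm for four-colorings of all planar bipartite graphs. The representation in Lemma 3.3 is special to four colors, and we make no claim for other values of $k$.
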